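# Visit-Dependent Gains for Max-Min Fair Rate Control from Noisy Spare Capacity Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Abraham and Kumar compute max-min fair rates by letting each link move a control parameter in proportion to a noisy measurement of its spare capacity. They prove almost sure convergence for synchronous updates and bounded i.i.d. noise, when the equilibrium equation has a unique root.

We keep their feedback and change the gain, making it small only near values that the link has often used. Fix the topology, and let the noise be a bounded martingale difference and the delays and update gaps be bounded. The expected total rate error over $T$ slots is then $O(\sqrt{T\log T})$, uniformly in the capacities, minimum rates and peak rates. With i.i.d. noise and synchronous updates at a randomly chosen period, the expected error in every slot $k$ is $O(\sqrt{\log k/k})$. Both orders are optimal, already on one link, among rules that see only spare capacity and are not told the minimum and peak rates. The rates also converge almost surely on every network. The almost sure error is $O(\sqrt{\log k/k})$ when the root is unique, and for almost every capacity vector.

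## I. Introduction

Available Bit Rate (ABR) sessions use whatever bandwidth higher priority traffic leaves free. This amount fluctuates, and a switch may know its own load only through measurements. An explicit rate controller must nevertheless divide the mean available bandwidth in a max-min fair way, while respecting each session's Minimum Cell Rate (MCR).

For fixed capacities, Hayden [10] gave an iteration in which each link advertises one number and corrects it by its spare capacity. Fulton et al. [8] use a multiplicative correction and a filtered capacity estimate. Stability of max-min feedback under delays, with fixed bottleneck assignments, is studied by Zhang et al. [16].

The closest work is that of Abraham and Kumar [2]. They merge capacity fluctuations and measurement errors into one noise term, and give Hayden's iteration a decreasing gain. Their main result [2, Theorem IV.1] is almost sure convergence to the fair rates. It assumes synchronous updates, bounded i.i.d. noise, and a unique vector of control parameters that saturates every link. They extend the convergence theory, in particular to asynchronous operation, in [3], [4]. As far as we know, these papers give no error bounds.

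The obstacle to a good bound is that a link's load can be constant over a long range of its control parameter. A small gain crosses such a range slowly, while a large gain leaves too much noise in the rates. In Section IV-B we show that every gain of the form $k^{-\beta}$ incurs a worst-case total error of order at least $T^{2/3}$ over $T$ slots.

In this paper we let the gain depend on the value of the control parameter. The new rule uses the same single measurement per update and needs no knowledge of the topology or the noise level. It retains almost sure convergence, without the uniqueness hypothesis, and lowers the worst-case total error to order $\sqrt{T\log T}$. We prove that no rule based on these measurements alone has a smaller order. A central controller that knows everything except the capacities can save at most the factor $\sqrt{\log T}$. Our constants grow exponentially with the number of distinct fair rates, and we show that such growth is unavoidable.

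Several ingredients have precedents. The induction over rate levels comes from [2]. Gains that adapt to the trajectory go back to Kesten [13]. Our update is a mirror descent step whose regulariser grows around past iterates, in the spirit of the methods surveyed by McMahan [14]. Lemma A.1 is a calibration inequality. Deterministic calibration against continuous tests, and its use for reaching equilibria, appear in Kakade and Foster [11]. Okoroafor et al. [15] obtain bounds near $\sqrt T$ for threshold tests in forecasting. For a single unknown, probabilistic bisection [7] is another alternative to stochastic approximation. Our logarithmic lower bound adapts the information argument for noisy binary search; see Karp and Kleinberg [12].

## II. Max-Min Fair Allocation: A Short Review

### A. The Model and Notation

Let $\mathcal S$ and $\mathcal L$ be the finite sets of sessions and links. Session $s$ uses a nonempty set $\mathcal L_s$ of at most $h$ links. Link $l$ carries a set $\mathcal S_l$ of at most $n$ sessions and has mean available capacity $C_l$. Session $s$ has MCR $\mu_s$ and peak rate $\pi_s$. We take an upper bound on the line rates as the unit, and assume
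$$0\le\mu_s<\pi_s\le1,\qquad \sum_{s\in\mathcal S_l}\mu_s<C_l\le1 .$$
Setting $\pi_s=1$ removes the peak constraint and gives the model of [2]. We write $\|\cdot\|$ for the maximum norm and $x_+=\max(x,0)$. Integrals are oriented.

### B. Fair Sharing with MCRs and Peak Rates

**Definition II.1:** A rate vector $r$ is *feasible* if $\mu_s\le r_s\le\pi_s$ for all $s$ and $\sum_{s\in\mathcal S_l}r_s\le C_l$ for all $l$. A link with equality is *saturated*. A feasible $r$ is *max-min fair* if every feasible change that raises some $r_u$ lowers some $r_s$ with $r_s\le r_u$.

**Definition II.2:** A link $l\in\mathcal L_u$ is a *bottleneck* for session $u$ if it is saturated and $r_s\le\max(\mu_s,r_u)$ for all $s\in\mathcal S_l$.

The next result is from [1] (see [2, Theorem II.1]), applied after giving each session a private link of capacity $\pi_s$.

**Theorem II.1:** There is a unique max-min fair vector $r^*$. Under $r^*$, every session is at its peak rate or has a bottleneck.

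From now on, "saturated" and "bottleneck" refer to $r^*$. Let $p_1<\dots<p_M$ be the distinct entries of $r^*$. We call $\mathcal S^i=\{s:r_s^*=p_i\}$ the sessions of *level* $i$.

## III. The Fair Rates and the Link Control Parameters

Each link advertises a control parameter $\eta_l\in[0,1]$. The resulting rates and loads are
$$r_s(\eta)=\min\Big(\pi_s,\ \min_{l\in\mathcal L_s}\max(\mu_s,\eta_l)\Big),\qquad f_l(\eta)=\sum_{s\in\mathcal S_l}r_s(\eta).\tag{1}$$
Let $Q$ be the set of $\eta\in[0,1]^{\mathcal L}$ with $\eta_l=1$ at every unsaturated link. Define $\eta^*\in Q$ by
$$\eta_l^*=\max\{r_s^*:s\in\mathcal S_l,\ r_s^*>\mu_s\}\quad\text{for saturated }l .$$

**Definition III.1:** The problem is *regular* if the equation $r(\eta)=r^*$ has exactly one solution in $Q$.

**Theorem III.1:** We have $r(\eta^*)=r^*$. Moreover:

(i) If $f(\eta)=C$ has a unique root, as assumed in [2], then the problem is regular.

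(ii) For fixed routes, MCRs and peak rates, the problem is regular for Lebesgue almost every $C$.

(iii) A regular problem has a constant $K$ with $\|\eta-\eta^*\|\le K\|r(\eta)-r^*\|$ on $Q$.

The proof is in Appendix B. Regularity is needed only for the second part of Theorem IV.2.

## IV. Stochastic Approximation with Visit-Dependent Gains

### A. The Measurements

Time is divided into slots $k=1,2,\dots$. Let $\eta(k)$ be the parameter vector at the start of slot $k$, and let $r(k)=r(\eta(k))$. A link that updates in slot $k$ observes only
$$Y_l(k)=C_l+\omega_l(k)-F_l(k).\tag{2}$$
Here $F_l(k)$ is the load given by (1), except that each occurrence of a control parameter may be an old value. We put $\omega_l(k)=0$ if link $l$ does not update in slot $k$. We assume the following, for an integer $d\ge1$ and a constant $H\ge1$.

**(A1)** Each link updates at least once in any $d$ consecutive slots. The values entering $F_l(k)$ are at most $d$ slots old.

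**(A2)** $|Y_l(k)|\le H$, and
$$\omega_l(k)=\zeta_l(k)+\xi_l(k)-\xi_l(k+1),\qquad |\zeta_l(k)|,\ |\xi_l(k)|\le H .$$
For some filtration $(\mathcal F_k)$, the vector $\eta(k)$ is $\mathcal F_k$-measurable, $\zeta_l(k)$ is $\mathcal F_{k+1}$-measurable, and $E[\zeta_l(k)\mid\mathcal F_k]=0$.

Taking $\xi=0$ covers bounded martingale differences, and hence the noise in [2]. When all links update in every slot, (A2) also covers functions of an irreducible finite Markov chain that have stationary mean zero. In that case $\xi$ comes from the Poisson equation, as in [5].

### B. A Single Link Example

For one link and one session, the algorithm of [2] adds $\alpha(k)Y(k)$ to $\eta(k)$ and truncates the result to $[0,1]$. Take $\alpha(k)=k^{-\beta}$ with $0<\beta\le1$, and take $\pi=1$ and $\eta(1)=0$.

First let there be no noise, and let $\mu=1/2$ and $C=1/2+\delta$, where $\delta^{-1}=2\sum_{k\le T}\alpha(k)$. Then $\eta(k)\le\mu$ for all $k\le T$. The total error is $T\delta$, which has order $T^\beta$ for $\beta<1$ and $T/\log T$ for $\beta=1$.

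Next let $\mu=0$ and $C=1/2$, with independent noise values $\pm1/2$ of equal probability. For $k\ge2$, $\eta(k)-C$ is a weighted sum of independent signs with variance of order $k^{-\beta}$. By Khintchine's inequality, the expected total error has order $T^{1-\beta/2}$.

One of these two errors has order at least $T^{2/3}$. The first problem needs a large gain at values that the parameter only passes through. The second needs a small gain at the value where it stays. A link can distinguish the two situations from its own history.

### C. The Algorithm

Put
$$w_t=\sqrt{\frac{\log(t+1)}{t}},\qquad t=1,2,\dots$$
Each link keeps a function $m_l$ on $[0,1]$, which is a smoothed count of its visits. Its gain at the point $z$ is $1/m_l(z)$.

**Algorithm IV.1:**

*Initialisation:* $m_l\equiv0$, and $\eta_l\in[0,1]$ is arbitrary.

*At its own $t$-th update, with measurement $Y$, link $l$ does the following.*

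1. Record the visit:
$$m_l(z)\leftarrow m_l(z)+w_t+\Big(1+\frac{|z-\eta_l|}{w_t}\Big)^{-3/2},\qquad z\in[0,1].$$
2. Replace $\eta_l$ by the solution $\eta'\in[0,1]$ of
$$\int_{\eta_l}^{\eta'}m_l(z)\,dz=Y .$$
If there is no solution, take $\eta'=1$ when $Y>0$ and $\eta'=0$ when $Y<0$.

The sessions set their rates by (1).

With a constant function $m_l$, Step 2 would be the truncated update of [2]. The link uses only its own measurements and update count. It need not know $n$, $h$, $d$ or $H$.

### D. Error Bounds and Convergence

**Theorem IV.1:** Assume (A1) and (A2). There is a constant $c$, depending only on $n,h,d,H$, such that for all $1\le a\le T$ and all $s\in\mathcal S^i$,
$$E\sum_{k=a}^T|r_s(k)-r_s^*|\le c^{\,i}\sqrt{T\log(T+1)} .\tag{3}$$
The bound remains valid if the measurements before slot $a$ are arbitrary numbers in $[-H,H]$. Also, almost surely,
$$\sum_{k=1}^T\|r(k)-r^*\|=O\big(\sqrt{T\log T}\big).\tag{4}$$

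Since $i\le|\mathcal S|$, the bound (3) is uniform in the capacities, MCRs, peak rates and starting point. It needs no separation between the fair rates. It also applies after a change of capacities or sessions at slot $a$, although no link is told of the change and no gain is reset.

A random update period turns (3) into a bound for each slot. This is a form of the random iterate device of [9].

**Corollary IV.1:** Let there be no delays, and let the noise vectors at successive updates be bounded, i.i.d. and of mean zero. Draw $\Theta$ uniformly from $[1,2]$, independently of the noise. Let all links make their $t$-th update in slot $\lceil t\Theta\rceil$. Then, for every $k\ge2$ and $s\in\mathcal S^i$,
$$E|r_s(k)-r_s^*|\le 8c^{\,i}\sqrt{\frac{\log(k+1)}{k}} .$$

The next theorem needs no randomisation.

**Theorem IV.2:** Assume (A1) and (A2). Then $r(k)\to r^*$ almost surely. More precisely:

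(i) For every problem, $\|r(k)-r^*\|=O\big((\log k/k)^{1/4}\big)$ almost surely.

(ii) For every regular problem, $\|r(k)-r^*\|=O\big((\log k/k)^{1/2}\big)$ almost surely.

The implied constants in this theorem may depend on the problem and the sample path. The proofs are in Appendices A and B.

The proofs use the increment in Step 1 only up to a constant factor. It may therefore be made constant on each dyadic cell of width in $(w_t/2,w_t]$, by evaluating it at the cell's midpoint. A link then stores $O(\sqrt{t/\log t})$ numbers.

## V. Lower Bounds for Example Networks

A *measurement rule* chooses $\eta(k)$ from the earlier measurements. It may be randomised, and it may know the topology, the horizon and the noise law. It is not told the capacities, MCRs or peak rates. Algorithm IV.1 and the algorithm of [2] are measurement rules.

**Theorem V.1:** Consider one link and one session, with a measurement in every slot and no delay. Let the noise be i.i.d. with density $\frac32(1-|z|)_+^2$. Fix $T\ge1$.

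(i) There is a finite family of regular problems such that, for a uniformly chosen member, every measurement rule satisfies
$$E|r(k)-r^*|\ge\frac1{200}\sqrt{\frac{\log(T+1)}{T}}\qquad\text{for all }k\le T .$$

(ii) Let $\mu=0$ and $\pi=1$ be known. There are four capacities such that, for a uniformly chosen one, every rule satisfies $E|r(k)-r^*|\ge1/(360\sqrt T)$ for all $k\le T$.

The proof is in Appendix C. Summing (i) over $k$ shows that the order in (3) is optimal. Taking $k=T$ does the same for Corollary IV.1.

Exponential growth in the level is also necessary. Take $N\ge2$, links $A_i,B_i$ of capacity $(3i-2)/(3N)$, and sessions $a_i,b_i$, for $1\le i\le N$. Session $a_i$ uses $A_i$ and session $b_i$ uses $B_i$. For $i<N$, both also use $A_{i+1}$ and $B_{i+1}$. Thus $n=h=3$, and $a_i,b_i$ have fair rate $i/(3N)$.

A sufficiently small change $v$ in the capacity of $A_1$ changes the fair rate of $a_N$ by $(-1)^{N-1}2^{N-2}v$. Put the noise of Theorem V.1 on $A_1$ alone. For large $T$, the proof of (ii) then gives an error of at least $2^{N-2}/(360\sqrt T)$ per slot, even for a central controller.

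## VI. Conclusion

A gain that depends on past visits lets the links find max-min fair rates, from noisy spare capacity alone, with the best possible order of worst-case expected error. Almost sure convergence holds on every network, with bounded asynchrony and delays.

The cost is memory, since a link keeps a histogram in addition to its control parameter. We do not know whether a bounded number of registers suffices. Nor do we know whether the almost sure exponent $1/4$ can be improved for problems that are not regular.

## Appendix A: Proofs of Theorem IV.1 and Corollary IV.1

The letter $c$ denotes constants that depend only on $n,h,d,H$ and may change from line to line. The sequence $w_t$ decreases, and
$$tw_t^2=\log(t+1),\qquad w_j\le\sqrt{t/j}\;w_t\ \ (j\le t),\qquad \sum_{j\le t}w_j\le2tw_t .$$

We first study one link fed with arbitrary numbers $Y_t\in[-H,H]$. Let $x_t$ be its parameter before update $t$. Let $m_t$ be its function after that update, with $m_0=0$. Step 1 and the bound $|Y_t|\le H$ give
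$$\int_0^1(m_t-m_{t-1})\le5w_t,\qquad m_t\ge tw_t,\qquad |x_{t+1}-x_t|\le\frac H{tw_t}\le2Hw_t .\tag{5}$$
Step 2 gives
$$Y_t=\int_{x_t}^{x_{t+1}}m_t+\rho_t,\tag{6}$$
where $\rho_t>0$ only if $x_{t+1}=1$, and $\rho_t<0$ only if $x_{t+1}=0$.

Fix $T$ and put $R=Tw_T=\sqrt{T\log(T+1)}$. For $p\in[0,1]$ define two *ramps*,
$$\psi_p^-(z)=\min\Big(1,\frac{(p-z)_+}{w_T}\Big),\qquad \psi_p^+(z)=-\min\Big(1,\frac{(z-p)_+}{w_T}\Big).$$
Each is nonincreasing and satisfies $\psi(0)\ge0\ge\psi(1)$.

**Lemma A.1:** For either ramp $\psi$ and all $1\le t_1\le t_2\le T$,
$$\sum_{t=t_1}^{t_2}|\psi(x_{t+1})-\psi(x_t)|\le cR,\qquad \sum_{t=t_1}^{t_2}\psi(x_t)Y_t\le cR .$$

*Proof:* The ramp varies only on an interval $I\subset[0,1]$ of length at most $w_T$. Call $t\le T$ *active* if $\psi(x_{t+1})\ne\psi(x_t)$. For such $t$, the segment from $x_t$ to $x_{t+1}$ meets $I$. By (5), all of $I$ then lies within $(2H+1)w_t$ of $x_t$. Hence update $t$ raises $m$ on $I$ by at least $c_0=(2H+2)^{-3/2}$.

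At the $j$-th active update we therefore have $m_t\ge c_0j$ on $I$. The part of the segment inside $I$ has length at most $H/(c_0j)$, so $\psi$ changes by at most $H/(c_0jw_T)$. The sum of these changes is at most $H(1+\log T)/(c_0w_T)\le cR$. This is the first inequality.

For the second, put $P_t(x)=\int_x^p\psi\,m_t$. Then $0\le P_t(x)\le\int_0^1m_t$ and $P_t\le P_{t-1}+5w_t$. By (6), $\psi(x_{t+1})\rho_t\le0$. Since $\psi$ is nonincreasing, for either direction of the step,
$$\psi(x_{t+1})Y_t\le\int_{x_t}^{x_{t+1}}\psi\,m_t\le P_{t-1}(x_t)-P_t(x_{t+1})+5w_t .$$
Summing gives
$$\sum_{t=t_1}^{t_2}\psi(x_{t+1})Y_t\le\int_0^1m_{t_1-1}+5\sum_{t=t_1}^{t_2}w_t\le10R .$$
By the first inequality, replacing $\psi(x_{t+1})$ by $\psi(x_t)$ costs at most $cR$. □

We now return to the network. By (A1), an update in slot $k$ has an index $t\in[k/d,k]$, so $w_k\le w_t\le\sqrt d\,w_k$. Each $r_s(\cdot)$ is 1-Lipschitz. Hence (5) gives
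$$\|\eta(k+1)-\eta(k)\|\le cw_k,\qquad |F_l(k)-f_l(\eta(k))|\le cw_k .\tag{7}$$

Let $\mathcal S_l(i)=\{s\in\mathcal S_l:r_s^*\ge p_i\}$. Whenever this set is nonempty, define
$$g_l^i(z)=\sum_{s\in\mathcal S_l\setminus\mathcal S_l(i)}r_s^*+\sum_{s\in\mathcal S_l(i)}\max(\mu_s,z),$$
$$\sigma_l^i=C_l-g_l^i(p_i),\qquad \nu_l^i=\min_{s\in\mathcal S_l(i)}\mu_s .$$
On $\mathcal S_l(i)$ we have $\max(\mu_s,p_i)\le r_s^*$, so $\sigma_l^i\ge0$. Equality holds exactly when $l$ is saturated and $r_s^*\le\max(\mu_s,p_i)$ for all $s\in\mathcal S_l$. Thus the bottlenecks of $u\in\mathcal S^i$ are the links $l\in\mathcal L_u$ with $\sigma_l^i=0$.

We use three measures of error, all functions of $\eta$:
$$D_l^i=\sum_{s\in\mathcal S_l\setminus\mathcal S_l(i)}|r_s(\eta)-r_s^*|,\qquad e_l^i=\big(p_i-\max(\nu_l^i,\eta_l)\big)_+,$$
$$b_s^i=\big(\max(\mu_s,p_i)-r_s(\eta)\big)_+\quad\text{for }r_s^*\ge p_i .$$
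They are the error inherited from lower levels, the shortfall of a link, and the shortfall of a session.

**Lemma A.2:** For every $\eta$ the following hold.

(a) $b_s^i\le\max_{l\in\mathcal L_s}e_l^i$.

(b) If $p_i\le q\le p_i+\sigma_l^i/n$ and $\eta_l\le q$, then
$$C_l-f_l(\eta)\ge\big(q-\max(\nu_l^i,\eta_l)\big)_+-D_l^i .$$

(c) If $l$ is a bottleneck for $u\in\mathcal S^i$, then
$$f_l(\eta)-C_l\ge(r_u(\eta)-p_i)_+-D_l^i-\sum_{s\in\mathcal S_l(i)}b_s^i .$$

*Proof:* (a) If $\mu_s\ge p_i$, then $b_s^i=0$. Otherwise use (1), together with $\pi_s\ge p_i$ and $\max(\mu_s,\eta_l)\ge p_i-e_l^i$.

(b) Since $r_s(\eta)\le\max(\mu_s,\eta_l)$, we have $f_l(\eta)\le g_l^i(\eta_l)+D_l^i$. Since $g_l^i$ is $n$-Lipschitz, $g_l^i(q)\le C_l$. Every term of $g_l^i$ is nondecreasing, and the term with MCR $\nu_l^i$ gives
$$g_l^i(q)-g_l^i(\eta_l)\ge\big(q-\max(\nu_l^i,\eta_l)\big)_+ .$$

(c) Here $C_l=g_l^i(p_i)$. Subtract this from $f_l(\eta)$ term by term, noting that $\max(\mu_u,p_i)=p_i$. □

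**Proof of Theorem IV.1:** Write $\sum$ for the sum over slots $a\le k\le T$. Write $\sum^{(l)}$ for the sum over those of them in which link $l$ updates. All functions are evaluated at $\eta(k)$.

For any ramp $\psi$,
$$\sum\nolimits^{(l)}\psi(\eta_l)\,(C_l-f_l)\le cR+Z_{l,\psi},\qquad Z_{l,\psi}=-\sum\psi(\eta_l(k))\,\zeta_l(k).\tag{8}$$
To see this, substitute $C_l-f_l=Y_l-\omega_l+(F_l-f_l)$. The second inequality of Lemma A.1 bounds the terms in $Y_l$, and (7) bounds those in $F_l-f_l$. Summation by parts and the first inequality of Lemma A.1 bound the terms in $\xi_l$. By (A2), $EZ_{l,\psi}=0$. Nothing about the measurements before slot $a$ was used except their bound $H$.

Next let $\phi$ be a 1-Lipschitz function of $\eta$ with values in $[0,1]$. Then
$$\sum\phi\le d\sum\nolimits^{(l)}\phi+cR .\tag{9}$$
Indeed, assign each slot, except the last $d$, to the first update of $l$ at or after it. Each update receives at most $d$ slots. By (7), the value of $\phi$ at slot $k$ differs by at most $cw_k$ from its value at the assigned update.

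Let $\Delta_i$ be the largest value of $E\sum|r_s-r_s^*|$ over sessions of level at most $i$, and let $\Delta_0=0$. Then $E\sum D_l^i\le n\Delta_{i-1}$.

*Rates that are too low.* Take $\psi=\psi_{p_i}^-$. If $\psi(\eta_l)<1$, then $e_l^i\le w_T$. If $\psi(\eta_l)>0$, then Lemma A.2(b) applies with $q=p_i$. Therefore
$$e_l^i\le w_T+\psi(\eta_l)e_l^i\le w_T+\psi(\eta_l)(C_l-f_l)+D_l^i .$$
By (8) and (9), $E\sum e_l^i\le c(R+\Delta_{i-1})$. Lemma A.2(a) now gives
$$E\sum b_s^i\le c(R+\Delta_{i-1})\qquad\text{whenever }r_s^*\ge p_i .\tag{10}$$

*Rates that are too high.* Let $u\in\mathcal S^i$. If $p_i=\pi_u$, then $(r_u-p_i)_+=0$. Otherwise $u$ has a bottleneck $l$, and we take $\psi=\psi_{p_i}^+$. Since $(r_u-p_i)_+\le(\eta_l-p_i)_+$, Lemma A.2(c) gives
$$(r_u-p_i)_+\le w_T+|\psi(\eta_l)|\,(r_u-p_i)_+\le w_T+\psi(\eta_l)(C_l-f_l)+D_l^i+\sum_{s\in\mathcal S_l(i)}b_s^i .$$
By (8), (9) and (10), $E\sum(r_u-p_i)_+\le c(R+\Delta_{i-1})$.

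Since $|r_u-p_i|=b_u^i+(r_u-p_i)_+$, we obtain $\Delta_i\le c(R+\Delta_{i-1})$ with $c\ge1$. Hence $\Delta_i\le(2c)^iR$, which is (3).

For (4), take $a=1$. For each $T$ the argument uses at most $2M|\mathcal L|$ variables $Z_{l,\psi}$. By the Azuma–Hoeffding inequality, each exceeds $2HR$ with probability at most $(T+1)^{-2}$. By the Borel–Cantelli lemma, almost surely none does so once $T$ is large. The same induction then runs without expectations. □

**Proof of Corollary IV.1:** Let $\hat r(t)$ be the rate vector before update $t$. This sequence is independent of $\Theta$ and satisfies (3). We have $r(k+1)=\hat r(\lfloor k/\Theta\rfloor+1)$, and $k/\Theta$ has density at most $4/k$. Thus
$$E|r_s(k+1)-r_s^*|\le\frac4k\sum_{t=1}^{k+1}E|\hat r_s(t)-r_s^*|\le\frac{4(k+1)}k\,c^{\,i}w_{k+1}\le8c^{\,i}w_{k+1}.\qquad\square$$

## Appendix B: Proofs of Theorems III.1 and IV.2

**Proof of Theorem III.1:** By construction, $\max(\mu_s,\eta_l^*)\ge r_s^*$ for $s\in\mathcal S_l$, so $r(\eta^*)\ge r^*$. If $l$ is a bottleneck for $u$, then $\eta_l^*\le r_u^*$. Theorem II.1 therefore gives $r(\eta^*)=r^*$.

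Every solution $\eta\in Q$ of $r(\eta)=r^*$ satisfies $\eta\ge\eta^*$. Since $r(\cdot)$ is nondecreasing, the whole segment from $\eta^*$ to $\eta$ consists of solutions. So a problem with finitely many solutions is regular.

(i) Let $f(\eta)=C$. For a session below its peak rate, the link with the smallest parameter on its route satisfies Definition II.2 under $r(\eta)$. The session's rate can then be raised only by lowering a rate that is no larger. Hence $r(\eta)=r^*$, and every link is saturated. Consequently every solution of $r(\cdot)=r^*$ is a root of $f=C$, and it is unique.

(ii) For a nonempty $\mathcal B\subset\mathcal L$, fix $\eta_l=1$ outside $\mathcal B$. The map $(\eta_l)_{l\in\mathcal B}\mapsto(f_l)_{l\in\mathcal B}$ has finitely many affine pieces. The images of the singular pieces form a null set, and every other point has finitely many preimages. For almost every $C$, the vector $(C_l)_{l\in\mathcal B}$ avoids this null set for every $\mathcal B$. Take $\mathcal B$ to be the set of saturated links. If that set is empty, $Q$ is a single point.

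(iii) Divide $Q$ into finitely many polytopes on which both $\|\eta-\eta^*\|$ and $\|r(\eta)-r^*\|$ are affine. At each vertex, either the second function is positive or both vanish. So some $K$ works at all vertices, and hence on $Q$. □

To control individual slots, we measure an excursion by the integral of $m_l$ across it. Let $m_{l,k}$ be the function held by link $l$ at the start of slot $k$. For a threshold $y\in[0,1]$ put
$$V_l(k)=\int_y^{\eta_l(k)}m_{l,k}.$$
By (5), $|V_l(k)|\le10kw_k$. If $l$ updates in slot $j$, then (5) and (6) give
$$\begin{aligned}V_l(j+1)&\le V_l(j)+Y_l(j)+cw_j&&\text{if }\eta_l(j+1)>0,\\ V_l(j+1)&\ge V_l(j)+Y_l(j)-cw_j&&\text{if }\eta_l(j+1)<1 .\end{aligned}\tag{11}$$

**Lemma B.1:** There is a constant $c_1$ such that, almost surely, the following hold for all large $k$, simultaneously for all $\varepsilon\in[c_1w_k,1]$ and $y\in[0,1]$.

(a) Let $J$ be a nonempty set of links. Suppose that in every slot $j\in[k/2,k)$ with $\min_{l\in J}\eta_l(j)>y$, we have $f_l(\eta(j))-C_l\ge3\varepsilon$ for all $l\in J$. Then $V_l(k)\le c_1\log(k+1)/\varepsilon$ for some $l\in J$.

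(b) Suppose that $C_l-f_l(\eta(j))\ge3\varepsilon$ in every slot $j\in[k/2,k)$ with $\eta_l(j)<y$. Then $-V_l(k)\le c_1\log(k+1)/\varepsilon$.

*Proof:* Let $N_l(a,k)$ count the updates of $l$ in slots $[a,k)$. By (A1), $k-a\le d(N_l(a,k)+1)$. The Azuma–Hoeffding inequality, a union bound and the Borel–Cantelli lemma show that almost surely, for all large $k$, all $l$ and all $a\le k$,
$$\Big|\sum_{j=a}^{k-1}\omega_l(j)\Big|\le3H\sqrt{(k-a)\log(k+1)}+2H\le\varepsilon N_l(a,k)+\frac{c\log(k+1)}\varepsilon .\tag{12}$$
The last step holds for every $\varepsilon\in(0,1]$, by the inequality between arithmetic and geometric means.

(a) There is nothing to prove if $\eta_l(k)\le y$ for some $l\in J$. Otherwise let $a\ge\lceil k/2\rceil$ be the first slot such that $\min_{l\in J}\eta_l(j)>y$ throughout $[a,k]$. Choose $c_1$ large enough that the terms $cw_j$ from (7) and (11) total at most $\varepsilon$ per update. Then (11) and (12) give, for every $l\in J$,
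$$V_l(k)\le V_l(a)-\varepsilon N_l(a,k)+\frac{c\log(k+1)}\varepsilon .$$

If $a>\lceil k/2\rceil$, choose $l\in J$ with $\eta_l(a-1)\le y$. Then $V_l(a-1)\le0$, so $V_l(a)\le H+c$ by (11).

If $a=\lceil k/2\rceil$, then $N_l(a,k)\ge k/(4d)$ for large $k$. Hence $V_l(a)\le10kw_k\le\varepsilon N_l(a,k)$, provided $c_1\ge40d$. The claim follows in both cases.

(b) Repeat the argument with $J=\{l\}$, the signs reversed, and the second line of (11). □

**Proof of Theorem IV.2:** Fix a sample path on which (4) and Lemma B.1 hold. We run one induction twice, first with $\delta_k=\sqrt{w_k}$ and then with $\delta_k=w_k$. In both cases $\delta_j\le2\delta_k$ for $j\ge k/2$.

Call link $l$ *thick at* $q$ if, for every sufficiently large constant $A$ and then all large $k$, the number $\varepsilon=A\delta_k$ satisfies
$$m_{l,k}(z)>\frac{c_1\log(k+1)}{\varepsilon^2}\qquad\text{for all }z\in[0,1]\text{ with }|z-q|\le5\varepsilon .\tag{13}$$
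Assume that the sessions of level below $i$ have errors $O(\delta_k)$, so that $D_l^i=O(\delta_k)$. We derive two estimates.

*Lower estimate.* Let $p_i\le q\le p_i+\sigma_l^i/n$ and $q>\nu_l^i$. If $l$ is thick at $q$, then $\eta_l(k)\ge q-O(\delta_k)$.

To prove this, note that $q\le C_l\le1$. Take $A$ and then $k$ large, and put $\varepsilon=A\delta_k$ and $y=q-4\varepsilon$. Then $y>\nu_l^i$, and $D_l^i\le\varepsilon$ in all slots of $[k/2,k)$. Lemma A.2(b) supplies the hypothesis of Lemma B.1(b). If $\eta_l(k)<y-\varepsilon$, then (13) would give $-V_l(k)>c_1\log(k+1)/\varepsilon$, contradicting that lemma. Hence $\eta_l(k)\ge q-5\varepsilon$.

*Upper estimate.* Suppose that $e_l^i=O(\delta_k)$ for all links with $\mathcal S_l(i)\neq\emptyset$, and that
$$\liminf_{k\to\infty}\max(\nu_l^i,\eta_l(k))>p_i\qquad\text{whenever }\sigma_l^i>0 .\tag{14}$$
If every bottleneck of $u\in\mathcal S^i$ is thick at $p_i$, then $r_u(k)\le p_i+O(\delta_k)$.

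This is immediate if $p_i=\pi_u$. Otherwise let $J\ne\emptyset$ be the set of bottlenecks of $u$. Take $A$ and then $k$ large, and put $\varepsilon=A\delta_k$ and $y=p_i+4\varepsilon<\pi_u$. Two facts hold in all slots of $[k/2,k)$:

- By Lemma A.2(a), $D_l^i+\sum_{s\in\mathcal S_l(i)}b_s^i\le\varepsilon$ for $l\in J$.
- By (14), $\max(\mu_u,\eta_l)>y$ for $l\in\mathcal L_u\setminus J$.

Thus $\min_{l\in J}\eta_l>y$ implies $r_u>y$, and Lemma A.2(c) supplies the hypothesis of Lemma B.1(a). That lemma and (13) give $\eta_l(k)\le y+\varepsilon$ for some $l\in J$. Hence $r_u(k)\le p_i+5\varepsilon$.

When the upper estimate applies, Lemma A.2(a) also gives $r_u(k)\ge p_i-O(\delta_k)$. This completes the induction step for $u$.

*Part (i).* Let $\delta_k=\sqrt{w_k}$. For $k\ge2d$, each link has made at least $k/(2d)$ updates before slot $k$, so $m_{l,k}\ge kw_k/(2d)$. The right side of (13) equals $c_1kw_k/A^2$. Hence every link is thick at every point.

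The lower estimate with $q=p_i+\sigma_l^i/n$ gives
$$\max(\nu_l^i,\eta_l(k))\ge q-O(\delta_k),$$
and this is trivial when $q\le\nu_l^i$. Both $e_l^i=O(\delta_k)$ and (14) follow, so the upper estimate applies. Induction proves (i), and also proves (14) at every level.

*Part (ii).* Let the problem be regular and let $\delta_k=w_k$. We first show that each saturated link $l$ is thick at $\eta_l^*$.

At an unsaturated link all the numbers $\sigma_l^i$ are positive. By (14) and part (i), for large $k$ no such link attains the minimum in (1) for any session. Raising all these parameters to 1 therefore leaves $r(k)$ unchanged. Theorem III.1(iii), part (i) and (4) now give, for saturated $l$ and some finite $K'$,
$$\eta_l(k)\to\eta_l^*,\qquad \sum_{j<k}|\eta_l(j)-\eta_l^*|\le K'kw_k .$$
So, for large $k$, at least $k/(4d)$ of the updates before slot $k$ started within $4dK'w_k$ of $\eta_l^*$. Each used a width $w_t\ge w_k$. For $|z-\eta_l^*|\le5Aw_k$, Step 1 gives
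$$m_{l,k}(z)\ge\frac k{4d}\,(1+4dK'+5A)^{-3/2}.$$
The right side of (13) now equals $c_1k/A^2$, which is smaller when $A$ is large. This proves thickness.

Now consider level $i$. If $\sigma_l^i>0$, then $e_l^i=0$ eventually, by (14). If $\nu_l^i\ge p_i$, then $e_l^i=0$ always. In the remaining case, $\sigma_l^i=0$ and $\nu_l^i<p_i$. Then $l$ is saturated and the definition of $\eta^*$ gives $\eta_l^*=p_i$. The lower estimate with $q=p_i$ yields $e_l^i=O(w_k)$.

Finally let $u\in\mathcal S^i$. Each bottleneck $l$ of $u$ has $\eta_l^*\le p_i$. If one has $\eta_l^*<p_i$, then $r_u(k)\le\max(\mu_u,\eta_l(k))\le p_i$ eventually. Otherwise all are thick at $p_i$, and the upper estimate applies. In either case, with Lemma A.2(a), we obtain $|r_u(k)-p_i|=O(w_k)$. □

## Appendix C: Proof of Theorem V.1

We use Fano's inequality [6] in the following form. If $\theta$ is uniform on $N\ge2$ values, then any guess based on data $X$ is correct with probability at most $(I(\theta;X)+\log2)/\log N$.

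**Lemma C.1:** Let $0<\delta\le1/2$. Let $v$ be a random variable with $|v|\le\delta$, and let $\omega$ be independent noise with the density in Theorem V.1. Then $I(v;v+\omega)\le300\delta^2$.

*Proof:* The noise density is $\varphi^2$, where $\varphi(z)=\sqrt{3/2}\,(1-|z|)_+$. On $[-2,2]$ define the probability density
$$\chi=(1-\delta^2)\varphi^2+\delta^2/4\ \ge\ (\varphi^2+\delta^2)/4 .$$
The function $\varphi$ is $\sqrt{3/2}$-Lipschitz, and $|\varphi^2-\chi|\le\frac54\delta^2$. So, for each fixed $|v|\le\delta$,
$$|\varphi(z-v)^2-\chi(z)|\le3\delta(\varphi(z)+\delta).$$
It follows that
$$\int_{-2}^2\frac{(\varphi(z-v)^2-\chi(z))^2}{\chi(z)}\,dz\le288\delta^2 .$$
This integral bounds the relative entropy of $\varphi(\cdot-v)^2$ with respect to $\chi$. The average of these relative entropies bounds the mutual information. □

**Proof of Theorem V.1:** We condition on the rule's own randomness, so that $\eta(k)$ is a function of the earlier measurements.

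(i) Put $\delta=w_T/100$ and $N=\lfloor1/(2\delta)\rfloor$. For $\theta=1,\dots,N$, take
$$\mu=2(\theta-1)\delta,\qquad C=\mu+\delta,\qquad \pi=\mu+2\delta .$$
Each problem is regular, with $r^*=\eta^*=C$. Whatever the rule does, $|C-r(k)|\le\delta$. Apply Lemma C.1 conditionally on the past. By the chain rule, the first $T$ measurements carry at most $300\delta^2T=0.03\log(T+1)$ nats about $\theta$.

The inequality $\log(T+1)\le T/\sqrt{T+1}$ gives $N\ge49(T+1)^{1/4}$. So, by Fano's inequality, any guess of $\theta$ is correct with probability at most $1/2$.

The $N$ open intervals $(\mu,\pi)$ are disjoint. Hence $\eta(k)$ lies in the true one with probability at most $1/2$. Outside it, $|r(k)-r^*|=\delta$. Thus $E|r(k)-r^*|\ge\delta/2$.

(ii) Put $\delta=1/(30\sqrt T)$, and let $C-1/2$ be uniform on $\{\pm\delta,\pm\delta/3\}$. The rule knows $r(k)$, so observing $Y(k)$ is equivalent to observing $C-1/2+\omega(k)$. By Lemma C.1, the measurements carry at most $1/3$ nat about $C$.

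An error below $\delta/3$ identifies $C$. By Fano's inequality, this has probability at most $(1/3+\log2)/\log4<3/4$. Thus $E|r(k)-r^*|\ge\delta/12$. □

## References

[1] S. P. Abraham and A. Kumar, "Max-min fair rate control of ABR connections with nonzero MCRs," *Proc. IEEE Globecom*, 1997, pp. 498–502.

[2] S. P. Abraham and A. Kumar, "A stochastic approximation approach for max-min fair adaptive rate control of ABR sessions with MCRs," *Proc. IEEE INFOCOM*, 1998, pp. 1358–1365.

[3] S. P. Abraham and A. Kumar, "A new approach for asynchronous distributed rate control of elastic sessions in integrated packet networks," *IEEE/ACM Trans. Networking*, vol. 9, no. 1, 2001, pp. 15–30.

[4] S. P. Abraham and A. Kumar, "On a distributed stochastic approximation approach for max-min fair rate control of flows in packet networks," manuscript, Indian Institute of Science, 2004.

[5] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

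[6] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[7] P. I. Frazier, S. G. Henderson and R. Waeber, "Probabilistic bisection converges almost as quickly as stochastic approximation," *Math. Oper. Res.*, vol. 44, 2019.

[8] C. Fulton, S.-Q. Li and C. S. Lim, "UT: ABR feedback control with tracking," preprint, as described in [2].

[9] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, 2013.

[10] H. P. Hayden, "Voice flow control in integrated packet networks," Master's thesis, MIT, 1981.

[11] S. M. Kakade and D. P. Foster, "Deterministic calibration and Nash equilibrium," *J. Comput. System Sci.*, vol. 74, 2008.

[12] R. M. Karp and R. Kleinberg, "Noisy binary search and its applications," *Proc. ACM-SIAM SODA*, 2007.

[13] H. Kesten, "Accelerated stochastic approximation," *Ann. Math. Statist.*, vol. 29, 1958.

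[14] H. B. McMahan, "A survey of algorithms and analysis for adaptive online learning," *J. Mach. Learn. Res.*, vol. 18, 2017.

[15] P. Okoroafor, R. Kleinberg and M. P. Kim, "Near-optimal algorithms for omniprediction," arXiv:2501.17205, 2025.

[16] Y. Zhang, S.-R. Kang and D. Loguinov, "Delay-independent stability and performance of distributed congestion control," *IEEE/ACM Trans. Networking*, vol. 15, 2007.
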